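# Structure learning of Hamiltonians with optimal dependence on locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of learning a Hamiltonian from its dynamics depends on the weight of its terms. Let $H$ be an $n$-qubit Hamiltonian whose terms are unknown Paulis of weight at most $k$, with at most $d$ terms on each qubit. Bakshi, Liu, Moitra, and Tang learn $H$ to error $\varepsilon$ in total evolution time $k^{O(k)}d\log(n)/\varepsilon$. Using circuits of the same form, we achieve $O((\sqrt{kd}+d)\log(nd)/\varepsilon)$. Moreover:

1. The dependence on locality is optimal: for $2\le d\le k$, every algorithm needs time $\Omega(\sqrt{kd}/\varepsilon)$.
2. The improvement extends to all Hamiltonians covered by their theorem: for effective sparsity $r$, the factor $k^{O(k)}r$ becomes $\sqrt k\,r$.
3. The time resolution is independent of the sparsity, and the classical running time is polynomial in $n$, $k$, and $r$ jointly.

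As an application, Hamiltonians with power-law decay can be learned below the standard limit at constant time resolution.

## 1 Introduction

This paper concerns the cost of identifying a many-body Hamiltonian by watching it act. There is an unknown $n$-qubit Hamiltonian $H=\sum_P\lambda_PP$, written in the Pauli basis. We may run $e^{-iHt}$ for $t>0$, and we want every $\lambda_P$ to within $\varepsilon$. In *structure learning*, we are told neither which Paulis occur nor which qubits interact. The main costs are the *total evolution time*, the sum of all durations $t$, and the *time resolution*, the shortest duration used.

Bakshi, Liu, Moitra, and Tang [BLMT24] showed that structure learning is compatible with both Heisenberg scaling and logarithmic dependence on $n$. If the terms have weight at most $k$, their total evolution time is $k^{O(k)}r\log(n)/\varepsilon$, where the effective sparsity $r$ is a soft count of the terms on a qubit.

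This is useful only for very small $k$. For a stabilizer Hamiltonian with checks of weight $\log n$, the bound is already superpolynomial in $n$. Heisenberg-limited algorithms that allow high weight pay instead for the total number of terms [ST25, ACE+25]. The true dependence on locality was left open in [BLMT24, Section 1.4].

> **Question 1.** *How does the evolution time needed for structure learning grow with the weight of the terms?*

The time resolution in [BLMT24] also shrinks with $r$. For long-range interactions $r$ grows as $\varepsilon\to0$, so higher precision calls for faster control.

> **Question 2.** *Can the same evolution time be achieved at a time resolution that does not depend on sparsity?*

### 1.1 Results

Write $P\ni i$ if $P$ acts nontrivially on qubit $i$. We assume known bounds $g>0$ and $1\le r\le d\le\infty$ such that, for every qubit $i$,

$$\sum_{P\ni i}|\lambda_P|\le g,\qquad \sum_{P\ni i}\min\Big(1,\frac{\lambda_P^2}{\varepsilon^2}\Big)\le r,\qquad \sum_{P\ni i}\min\Big(1,\frac{|\lambda_P|}{\varepsilon}\Big)\le d. \tag{1}$$

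The first two are the hypotheses of [BLMT24]. The third is optional, since $d=\infty$ is allowed. If $H$ has *degree* $d$, meaning at most $d$ terms on each qubit, we can take $r=d$. Define

$$B=\min\{\sqrt k\,r,\ \sqrt{kr}+d\}.$$

**Theorem 1.1** (Informal version of Theorem 5.1). *There is an algorithm for $k$-local Hamiltonians of unknown structure satisfying (1), with the following guarantees. No hidden constant depends on $k$.*

1. (Accuracy) *With probability $0.99$, every coefficient is estimated to error $\varepsilon$, and no spurious term is output.*
2. (Evolution time) *The total evolution time is $O(B\log(nr)/\varepsilon)$.*
3. (Time resolution) *The only unknown unitary applied is $e^{-iH\tau}$, for a single $\tau=\Theta(1/(kg))$.*
4. (Experiment count) *There are $\widetilde O(B^2\log(nr)\log(2g/\varepsilon))$ experiments.*
5. (Classical overhead) *The classical running time is $\mathrm{poly}(n,k,r,\log(2g/\varepsilon))$.*

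As in [BLMT24], an experiment prepares a product of Pauli eigenstates, alternates $e^{-iH\tau}$ with a known evolution $e^{iH_0\tau}$, and measures each qubit in a Pauli basis. No ancillas or time reversal are used.

**Theorem 1.2** (Informal version of Theorem 6.1). *For $2\le d\le2^{k/2}$, learning $k$-local Hamiltonians of degree $d$ requires total evolution time $\Omega(\sqrt{kd}/\varepsilon)$. This holds even with known terms, ancillas, and time reversal.*

So for $2\le d\le k$ the optimal evolution time is $\sqrt{kd}/\varepsilon$, up to one factor of $\log n$. This answers Question 1. Item 3 of Theorem 1.1 answers Question 2, and gives constant time resolution for power-law interactions (Corollary 5.3).

**Remark** (On classical overhead). In general our running time scales as $n^4$ in the system size. For bounded $k$ this drops to $n^2$, as in [BLMT24], though we have not tried to match their power of $r$. For bounded $r$ and arbitrary $k$, it drops to $n^{1+\gamma}$ for any fixed $\gamma>0$.

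### 1.2 Technical overview

We keep the outer loop of [DOS24, BLMT24]. Given an estimate $H_0$ whose residual $\Delta=H-H_0$ has coefficients at most $\eta$, we evolve approximately under $\Delta$ for a time $t$ and halve $\eta$. The signal has size $\alpha=\eta t$. A round therefore takes about $\alpha^{-2}$ experiments and evolution time $1/(\alpha\eta)$, and our goal is to reach $\alpha\approx1/B$.

**Bounding the response without a commutator expansion.** The factor $k^{O(k)}$ in [BLMT24] comes from bounding nested commutators that contain $\Delta$. We use a symmetry. The correlator that detects a term $A$ changes sign if the dynamics is conjugated by a single-qubit Pauli anticommuting with $A$. This conjugation changes only the terms on one qubit. Comparing the two dynamics gives an exact formula for the correlator, and Cauchy–Schwarz bounds its nonlinear part by $O(\sqrt k\,r\alpha^2)$. Applying the symmetry recursively gives $O((\sqrt{kr}+d)\alpha^2)$.

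**Finding high-weight terms.** Local classical shadows detect a weight-$k$ term with probability exponentially small in $k$. Instead we prepare and measure in one basis and record which bits flip, as Zhou and Gong do [ZG26]. Their evolutions last about $1/\|H\|$, so a term's flip pattern appears on its own. Ours are much longer, and each sample superimposes the patterns of many terms. We show that the response bound forces each large term's pattern to appear often, on top of a background that rarely contains any given qubit. Intersecting several samples then isolates the pattern.

**The lower bound.** There are $m=\Omega(kd)$ pairwise anticommuting Paulis of weight at most $k$ and degree at most $d$. With coefficients $\pm2\varepsilon$ they encode $m$ bits in a Hamiltonian of norm only $2\varepsilon\sqrt m$.

### 1.3 Related work

The table compares structure learning algorithms on a Hamiltonian with degree $d$ and $m$ terms. Both $m$ and $\|H\|$ can grow linearly with $n$.

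| | Evolution time | Time resolution | Locality |
|---|---|---|---|
| [BLMT24] | $k^{O(k)}d\log(n)/\varepsilon$ | $k^{-O(k)}/\max(d,g\sqrt d)$ | any |
| [ACE+25] | $\widetilde O(m/\varepsilon)$ | shrinks with $\varepsilon$ | any |
| [ST26] | $\widetilde O(m/\varepsilon)$ | $\widetilde\Theta(1/\lVert H\rVert)$ | constant |
| [ZG26] | $\widetilde O(\lVert H\rVert/\varepsilon^2)$ | $1/\lVert H\rVert$ | any |
| [LTW26] | $g\log(n)/\varepsilon^2$ | $1/g$ | constant |
| **This work** | $(\sqrt{kd}+d)\log(nd)/\varepsilon$ | $1/(kg)$ | any |

**Local Hamiltonians.** Huang, Tong, Fang, and Su [HTFS23] obtained Heisenberg scaling for known terms of constant weight. Iterated cancellation is due to Dutkiewicz, O'Brien, and Schuster [DOS24]. Our circuits and rounding step follow [BLMT24]. Lewis, Tang, and Wright [LTW26] achieve a resolution independent of sparsity without any control, at the standard limit $1/\varepsilon^2$. We know of no earlier algorithm whose evolution time is logarithmic in $n$ and polynomial in $k$.

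**Sparse Hamiltonians.** The algorithms of [Zha25, ST25, ACE+25, ZG26] allow arbitrary weight, at a cost governed by $m$ or $\|H\|$. We borrow two measurement schemes from [ZG26]: recording flip patterns, and the cross-basis parity estimator of Section 4.1. Their analysis relies on a bound on $\|H\|$. Our response bound and decoder let these schemes work at times that do not shrink with system size. The decoder's use of intersections resembles the set similarity search of Christiani and Pagh [CP17].

**Lower bounds.** The bound $\Omega(1/\varepsilon)$ is standard [HTFS23]. Chen, Li, and Slote [CLS25] and Shin and Tong [ST26] prove bounds that grow with the number of terms. We use the dimension-counting method of [ST26]. What is new is the hard family, for which the cost grows with $k$ even at degree two.

### 1.4 Discussion

We leave three questions open.

1. For $d\gg k$, can $\sqrt{kd}+d$ be replaced by $\sqrt{kd}$, uniformly in $k$?
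2. Must the time step shrink like $1/k$?
3. Is nearly linear classical time possible when $r$ is unbounded?

## 2 Background

### 2.1 Linear algebra

Throughout, $n\ge2$ and $k\le n$. A *Pauli* is an element of $\{I,X,Y,Z\}^{\otimes n}$, and $|P|$ is its weight. Let $\langle A\rangle=2^{-n}\operatorname{tr}A$, and let $\|A\|_q=\langle|A|^q\rangle^{1/q}$ be the normalized Schatten norm. We expand $A=\sum_PA_PP$, so that $\|A\|_2^2=\sum_P|A_P|^2$. An operator is *$k$-local* if $A_P=0$ whenever $|P|>k$.

For a Pauli $R$, put

$$A^R=RAR,\qquad D_RA=\tfrac12(A-A^R).$$

Thus $D_RA$ consists of the terms of $A$ that anticommute with $R$.

### 2.2 Local norms and propagators

We use three coefficient norms:

$$\|A\|_{(\infty)}=\max_P|A_P|,\qquad \|A\|_{(q)}=\max_i\Big(\sum_{P\ni i}|A_P|^q\Big)^{1/q}\quad(q=1,2).$$

Anticommuting Paulis have intersecting supports, so $\|D_RA\|_2\le\sqrt{|R|}\,\|A\|_{(2)}$.

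Let $G(s)$ be Hermitian and piecewise continuous on $[0,t]$. Its *propagator* $U(s_2,s_1)$ is defined for all $s_1,s_2\in[0,t]$ by $\partial_{s_2}U=-iG(s_2)U$ and $U(s_1,s_1)=I$. Differentiating $U^R(s_2,s)U(s,s_1)$ in $s$ gives Duhamel's formula,

$$D_RU(s_2,s_1)=-i\int_{s_1}^{s_2}U^R(s_2,s)\,\big(D_RG(s)\big)\,U(s,s_1)\,ds. \tag{2}$$

In particular, if $\|G(s)\|_{(2)}\le\sigma_2$ for all $s$, then $V=U(s_2,s_1)$ satisfies

$$\|VRV^\dagger-R\|_2=2\|D_RV\|_2\le2\sqrt{|R|}\,\sigma_2\,|s_2-s_1|. \tag{3}$$

## 3 Bounds on the response of alternating evolutions

Sections 3 and 4 analyze one round of the algorithm, in the following setting. Fix a constant $0<c\le10^{-5}$, and let $\tau=c/(kg)$. Let $\varepsilon<\eta\le g$. Suppose we know an *$\eta$-good* estimate $H_0$, meaning that $\Delta=H-H_0$ satisfies

$$|\Delta_P|\le\min(\eta,|\lambda_P|)\quad\text{for all }P.$$

Put $r_\eta=\min(r,g/\eta)$ and $d_\eta=\min(d,g/\eta)$. Then $H_0$ and $\Delta$ are $k$-local, and (1) gives

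$$\|H_0\|_{(1)}\le2g,\qquad\|\Delta\|_{(\infty)}\le\eta,\qquad\|\Delta\|_{(1)}\le\eta d_\eta,\qquad\|\Delta\|_{(2)}\le\eta\sqrt{r_\eta}. \tag{4}$$

Let $B_\eta=\min\{\sqrt k\,r_\eta,\sqrt{kr_\eta}+d_\eta\}$, so that $r_\eta\le B_\eta\le\min(B,kg/\eta)$. Let $t$ be the largest multiple of $\tau$ with $\eta t\le c/B_\eta$, and set

$$\alpha=\eta t,\qquad U=\big(e^{iH_0\tau}e^{-iH\tau}\big)^{t/\tau}.$$

Since $\eta\tau\le c/B_\eta$, we have $t\ge\tau$. Hence

$$\frac c{2B}\le\alpha\le\frac c{B_\eta}\le\frac c{r_\eta}. \tag{5}$$

The main result of this section is the following.

**Lemma 3.1** (Linear response). *For anticommuting Paulis $P,Q$ of weight at most $k$,*

$$\big|\langle PUQU^\dagger\rangle-2t\,\langle\Delta\cdot iPQ\rangle\big|\le\alpha/100.$$

*Also, $\|D_RU\|_2\le2\alpha\sqrt{r_\eta}$ for every single-qubit Pauli $R$.*

### 3.1 Bounds on commutators

The first lemma sharpens a commutator estimate from [BLMT24, Section 3.1].

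**Lemma 3.2.** *If $A$ is $k'$-local and $q\in\{1,2,\infty\}$, then $\|[H_0,A]\|_{(q)}\le4g(k+k')\|A\|_{(q)}$.*

*Proof.* Write $H_0=\sum_Eh_EE$ and $w=2g(k+k')$. Write $(E,F)\to P$ if $E$ is a term of $H_0$, $F$ is a term of $A$, they anticommute, and $EF\propto P$. Then

$$|[H_0,A]_P|\le2\sum_{(E,F)\to P}|h_E||A_F|.$$

In this sum $E$ determines $F$, $E$ anticommutes with $P$, and $|P|\le k+k'$. So $\sum_{(E,F)\to P}|h_E|\le w$, which settles $q=\infty$.

For $q\in\{1,2\}$, Hölder's inequality gives

$$|[H_0,A]_P|^q\le2^qw^{q-1}\sum_{(E,F)\to P}|h_E||A_F|^q.$$

Sum this over $P\ni i$. In every pair that occurs, $E$ and $F$ overlap, and one of them contains $i$. The pairs with $E\ni i$ contribute at most $2gk\|A\|_{(q)}^q$ to the last sum, and those with $F\ni i$ at most $2gk'\|A\|_{(q)}^q$. The total is at most $(2w)^q\|A\|_{(q)}^q$. ∎

**Lemma 3.3.** *The unitary $U$ is the propagator $U(t,0)$ of a Hamiltonian $G(s)=\sum_{\ell\ge0}G_\ell(s)$, where $G_0=\Delta$ and $G_\ell(s)$ is Hermitian and $(\ell+1)k$-local. For $q\in\{1,2,\infty\}$,*

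$$\|G_\ell(s)\|_{(q)}\le(\ell+1)(4c)^\ell\|\Delta\|_{(q)},\qquad\|G(s)-\Delta\|_{(q)}\le12c\,\|\Delta\|_{(q)}.$$

*Proof.* Differentiating $e^{iH_0s}e^{-iHs}$ shows that we can take $G(s)=e^{iH_0\bar s}\Delta e^{-iH_0\bar s}$, where $\bar s=s\bmod\tau$. Its Taylor terms are $G_\ell=\frac{(i\bar s)^\ell}{\ell!}\mathrm{ad}_{H_0}^\ell\Delta$. Iterating Lemma 3.2 gives $\|\mathrm{ad}_{H_0}^\ell\Delta\|_{(q)}\le(4gk)^\ell(\ell+1)!\,\|\Delta\|_{(q)}$. Finally, $\sum_{\ell\ge1}(\ell+1)(4c)^\ell\le12c$. ∎

### 3.2 Flipping signs on one qubit

The next lemma does not require $G$ to be local.

**Lemma 3.4.** *Let $U=U(t,0)$ be the propagator of any $G(s)$ with $\|G(s)\|_{(q)}\le\sigma_q$ for $q\in\{1,2,\infty\}$. Let $P,Q$ be anticommuting Paulis of weight at most $k$, let $A=iPQ$, and let*

$$\mathcal E=\langle PUQU^\dagger\rangle-2\int_0^t\langle G(s)A\rangle\,ds.$$

*Then:*

*(a) $|\mathcal E|\le4\sqrt k\,\sigma_2^2\,t^2$.*

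*(b) If $\sigma_1t\le1/4$, then $|\mathcal E|\le(4\sqrt k\,\sigma_2+8\sigma_1)\,\sigma_\infty t^2$.*

*Proof.* Choose a single-qubit Pauli $R$ that anticommutes with $A$. It anticommutes with exactly one of $P$ and $Q$. Define

$$Q_s=U(s,0)\,Q\,U(s,0)^\dagger,\qquad P_s=U^R(t,s)^\dagger P\,U^R(t,s),\qquad f(s)=\langle P_sQ_s\rangle.$$

Then $f(t)=\langle PUQU^\dagger\rangle$ and $f(0)=\langle P^RUQ^RU^\dagger\rangle=-f(t)$. We have $\partial_sQ_s=-i[G,Q_s]$ and $\partial_sP_s=-i[G^R,P_s]$. By cyclicity of the trace, $f'(s)=-i\langle(G-G^R)[Q_s,P_s]\rangle$. Integrating,

$$\langle PUQU^\dagger\rangle=-i\int_0^t\big\langle(D_RG(s))\,[Q_s,P_s]\big\rangle\,ds.$$

Now $-i[Q,P]=2A$ and $\langle(D_RG)A\rangle=\langle GA\rangle$. Therefore

$$\mathcal E=-i\int_0^t\big\langle(D_RG(s))\,C_s\big\rangle\,ds,\qquad C_s=[Q_s,P_s]-[Q,P]. \tag{6}$$

Write $C_s=[Q_s-Q,P_s]+[Q,P_s-P]$. Since $P_s$ and $Q$ are unitary, applying (3) to $G$ and to $G^R$ gives

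$$\|C_s\|_2\le4\sqrt k\,\sigma_2s+4\sqrt k\,\sigma_2(t-s)=4\sqrt k\,\sigma_2t. \tag{7}$$

Part (a) follows from (6), (7), Cauchy–Schwarz, and $\|D_RG\|_2\le\sigma_2$.

For part (b), call a formal product of Paulis and propagators $U(s_2,s_1)$ a *word*. Its *duration* is the sum of $|s_2-s_1|$ over its propagators. Its *charge* is the product of its Pauli factors, ignoring phase. Conjugating a propagator by a Pauli changes neither. Let $M\le1$ be the supremum of $|\langle W\rangle|$ over words $W$ with duration at most $2t$ and charge other than $I$. We claim that

$$M\le2t(\sigma_\infty+\sigma_1M). \tag{8}$$

Let $W$ be such a word, with charge $F$. Choose a single-qubit Pauli $S$ that anticommutes with $F$. Form $W'$ from $W$ by conjugating every propagator by $S$. Then $SWS=-W'$, so $\langle W\rangle=\frac12\langle W-W'\rangle$.

Telescope this difference one propagator at a time, apply (2), and expand $D_SG(s)$ in Paulis. This writes $\langle W\rangle$ as a sum of integrals, of total length at most $2t$. Up to a phase, each integrand has the form

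$$\sum_{E:\,ES=-SE}G_E(s)\,\langle W_{E,s}\rangle,$$

where $W_{E,s}$ is a word with the same duration as $W$ and with charge $EF$. The term $E=F$ has magnitude at most $\sigma_\infty$. Every other term has nontrivial charge, and every $E$ in the sum contains the qubit of $S$. So the other terms total at most $\sigma_1M$. This proves (8), and since $\sigma_1t\le1/4$, we get $M\le4\sigma_\infty t$.

Now expand $D_RG(s)$ in (6) in Paulis $E$. By (7), the term $E=\pm A$ contributes at most $4\sqrt k\,\sigma_2\sigma_\infty t$ to the integrand. For every other $E$ we have $\langle E[Q,P]\rangle=0$, while $EQ_sP_s$ and $EP_sQ_s$ are words of duration $2t$ and nontrivial charge. These terms contribute at most $2\sigma_1M\le8\sigma_1\sigma_\infty t$. Integrating proves (b). ∎

### 3.3 Proof of Lemma 3.1

By (4) and Lemma 3.3, Lemma 3.4 applies with $\sigma_\infty=2\eta$, $\sigma_1=2\eta d_\eta$, and $\sigma_2=2\eta\sqrt{r_\eta}$.

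If $B_\eta=\sqrt k\,r_\eta$, part (a) gives $|\mathcal E|\le16B_\eta\alpha^2$. Otherwise $d_\eta\le B_\eta$, so $\sigma_1t\le2c$, and part (b) gives $|\mathcal E|\le32B_\eta\alpha^2$. In both cases $|\mathcal E|\le32c\alpha$ by (5).

Replacing $G(s)$ by $\Delta$ in the integral costs at most $2t\cdot12c\eta=24c\alpha$. The total error is at most $56c\alpha\le\alpha/100$. The bound on $\|D_RU\|_2$ follows from (3). ∎

## 4 Estimating coefficients of high-weight Paulis

### 4.1 Estimating coefficients from a list of candidates

The estimator below is that of Zhou and Gong [ZG26, Section 3.3], used at a single fixed time.

**Lemma 4.1.** *Let $\mathcal C$ be a list of nonidentity Paulis of weight at most $k$. With $N=O(\alpha^{-2}\log(2|\mathcal C|/\delta))$ uses of $U$, we can estimate $\Delta_A$ to error $\eta/6$ for all $A\in\mathcal C$, with probability $1-\delta$. The classical time is $O(N(n+k|\mathcal C|))$.*

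*Proof.* In each experiment, choose independently for each qubit $j$ a uniformly random ordered pair of distinct letters $S_j,S_j'\in\{X,Y,Z\}$. Prepare an eigenstate of $S_j$ with a uniformly random sign $x_j$. Apply $U$, and measure $S'_j$ to get a sign $z_j$.

Each $A\in\mathcal C$ factors uniquely, up to phase, as $PQ$ with $P=\prod_{j\in u}S_j'$ and $Q=\prod_{j\in v}S_j$. Here $u,v\subseteq\operatorname{supp}A$, and $u\cap v$ is the set of qubits where $A$ has the third letter. The factors anticommute exactly when $|u\cap v|$ is odd, which has probability $\pi_A=(1-3^{-|A|})/2\ge1/3$. In that case $iPQ=\xi A$ for a sign $\xi$, and we record

$$\frac{\xi}{2t\pi_A}\prod_{j\in v}x_j\prod_{j\in u}z_j.$$

Otherwise we record $0$.

Conditioned on the bases, the product of signs has mean $\langle PUQU^\dagger\rangle$. By Lemma 3.1, the recorded value has mean within $\eta/200$ of $\Delta_A$. Its magnitude is at most $3\eta/(2\alpha)$. By Hoeffding's inequality and a union bound, all empirical averages are within $\eta/8$ of their means with probability $1-\delta$. ∎

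### 4.2 Flip patterns

For a letter $S\in\{X,Y,Z\}$, prepare a uniformly random product state in the $S$ basis, apply $U$, and measure every qubit in that basis. Let $p_S$ be the distribution of the set $y\subseteq[n]$ of qubits whose sign changed. For a Pauli $A$, let $u_S(A)$ be the set of qubits on which $A$ anticommutes with $S$.

For a distribution $p$ on subsets of $[n]$ and a nonempty set $u$, define the *affinity*

$$\operatorname{aff}_p(u)=\sum_{y\supseteq u}\sqrt{p(y)\,p(y\setminus u)}.$$

**Lemma 4.2.** *Let $a=\alpha/8$ and $\nu=4r_\eta\alpha^2$. Then $\Pr_{y\sim p_S}[i\in y]\le\nu$ for every $i$. If $|\Delta_A|\ge\eta/6$ and $u=u_S(A)$ is nonempty, then $\operatorname{aff}_{p_S}(u)\ge a$.*

*Proof.* By symmetry take $S=Z$, and identify sets with bit strings. Write $U=\sum_yU_y$, where $U_y$ keeps only the matrix entries $\langle x\oplus y|U|x\rangle$. These pieces are orthogonal, and $p_Z(y)=\|U_y\|_2^2$. For $Z_T=\prod_{j\in T}Z_j$, we have $Z_TU_yZ_T=(-1)^{|T\cap y|}U_y$. Hence $\Pr[i\in y]=\|D_{Z_i}U\|_2^2\le\nu$, by Lemma 3.1.

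Let $T\subseteq u$ have odd size. Then $Q=Z_T$ and $P=-iAZ_T$ are, up to sign, anticommuting Paulis of weight at most $k$, and $iPQ=A$. By Lemma 3.1, the quantity

$$\langle PUQU^\dagger\rangle=-i\sum_y(-1)^{|T\cap y|}\langle AU_yU_{y\oplus u}^\dagger\rangle$$

is within $\alpha/100$ of $2t\Delta_A$.

Average over all odd $T\subseteq u$. The mean of $(-1)^{|T\cap y|}$ is $1$ if $y\cap u=\emptyset$, is $-1$ if $y\supseteq u$, and is $0$ otherwise. Applying Cauchy–Schwarz to each surviving trace gives

$$\alpha/3-\alpha/100\le2\operatorname{aff}_{p_Z}(u).\qquad∎$$

By (5), these parameters satisfy

$$\nu/a^2=256\,r_\eta,\qquad a/\nu\ge1/(32c)\ge1000. \tag{9}$$

### 4.3 Finding unknown terms in polynomial time

What remains is a classical problem.

**Proposition 4.3.** *Let $p$ be a distribution on subsets of $[n]$ with $\Pr[i\in y]\le\nu$ for all $i$. Suppose $a^2\le\nu\le a/1000$, let $K=a/\nu$, and let*

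$$\rho=\min\Big\{\frac32,\ \frac{\log(2^{16}\nu/a^2)}{\log(K^2/2^{11})}\Big\}.$$

*For $0<\beta\le1/2$, we can use $O(a^{-2}\log(n/\beta))$ samples to compute lists $\mathcal L_1,\dots,\mathcal L_n$ with the following property. For each $u$ with $|u|\le k$ and $\operatorname{aff}_p(u)\ge a$, and each $i\in u$, we have $u\in\mathcal L_i$ with probability at least $1-\beta$.*

*Each list has size $n^\rho\,\mathrm{poly}(1/a,\log(1/\beta))$, and the running time is $n^{1+\rho}\,\mathrm{poly}(k,1/a,\log(n/\beta))$.*

We first show that large affinity yields an event on which a sample is $u$ plus sparse noise. Let $\theta_\ell=2^\ell K/4$, and let $L\ge0$ be the largest index with $\theta_L<4/a$. For $0\le\ell\le L$, define

$$\omega_\ell=2^{-\min(\ell,L-\ell)/5},\qquad\mu_\ell=\frac{a\,\omega_\ell}{64\,\theta_\ell},\qquad q_\ell=\frac{\nu}{\theta_\ell^2\mu_\ell}.$$

Then $\sum_\ell\omega_\ell<16$. From $\omega_\ell\ge2^{-(L-\ell)}$ and $\omega_\ell\ge2^{-\ell/5}$ we get

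$$\mu_\ell\ge\frac{a^2}{256},\qquad\frac{\nu}{\mu_\ell}\le16\cdot2^{6\ell/5},\qquad q_\ell\le\frac{256}{K^2}\,2^{-4\ell/5}. \tag{10}$$

**Lemma 4.4.** *If $\operatorname{aff}_p(u)\ge a$, there are an index $\ell\le L$ and an event $\Gamma\subseteq\{y:y\supseteq u\}$ such that $\Pr[\Gamma]\ge\mu_\ell$, and $\Pr[j\in y\mid\Gamma]\le q_\ell$ for all $j\notin u$.*

*Proof.* Let $\varphi(y)=\sqrt{p(y\setminus u)/p(y)}$ if $y\supseteq u$ and $p(y)>0$, and let $\varphi(y)=0$ otherwise. The map $y\mapsto y\setminus u$ is injective on supersets of $u$. So for $j\notin u$,

$$\mathbb E\varphi\ge a,\qquad\Pr[\varphi>0]\le\nu,\qquad\mathbb E\varphi^2\le1,\qquad\mathbb E[\varphi^2\mathbf 1_{j\in y}]\le\nu.$$

The region $\varphi\le\theta_0$ contributes at most $\theta_0\nu=a/4$ to $\mathbb E\varphi$. The region $\varphi>\theta_{L+1}$ contributes at most $1/\theta_{L+1}\le a/4$. Therefore

$$\sum_{\ell=0}^L2\theta_\ell\Pr[\varphi>\theta_\ell]\ \ge\ \frac a2\ >\ \sum_{\ell=0}^L2\theta_\ell\mu_\ell.$$

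So for some $\ell$, the event $\Gamma=\{\varphi>\theta_\ell\}$ has probability at least $\mu_\ell$. Markov's inequality gives $\Pr[\Gamma\text{ and }j\in y]\le\nu/\theta_\ell^2$, which is the second claim. ∎

*Proof of Proposition 4.3.* We run the following for every $\ell\le L$, reusing the same samples across different $\ell$. Write $\mu=\mu_\ell$ and $q=q_\ell$. Let $h$ be the least positive integer with $n(8q)^h\le1$. Let $b=\lceil4/\mu\rceil\le5/\mu$ and $N_*=(160\nu/\mu)^h$. Perform $\lceil\log_2(1/\beta)/h\rceil$ independent trials of this procedure.

> **Algorithm 1** (One trial of the intersection decoder).
>
> 1. Draw $2h$ batches of $b$ samples. A *tuple* is a choice of $h$ samples from distinct batches.
> 2. For each $i$, compute the number $N_i$ of tuples all of whose members contain $i$. If $\sum_iN_i>nN_*$, stop.
> 3. Compute the intersection of every tuple whose intersection is nonempty.
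> 4. For each $i$ with $N_i\le N_*$, add to $\mathcal L_i$ the intersections that contain $i$ and have size at most $k$.

*Correctness.* Fix $u$ and $i\in u$, and take $\ell$ and $\Gamma$ from Lemma 4.4. A trial adds $u$ to $\mathcal L_i$ unless one of the following happens.

- Fewer than $h$ batches contain a sample in $\Gamma$. Each batch misses $\Gamma$ with probability at most $e^{-4}$, so this has probability at most $4^he^{-4h}\le8^{-h}$.
- There are $h$ such batches, but the first $\Gamma$-samples of the first $h$ of them share an element outside $u$. Conditioned on which samples lie in $\Gamma$, these are independent draws from $p(\cdot\mid\Gamma)$. So this has probability at most $nq^h\le8^{-h}$.
- Either $N_i>N_*$ or $\sum_jN_j>nN_*$. We have $\mathbb EN_j\le4^h(b\nu)^h\le8^{-h}N_*$, so each has probability at most $8^{-h}$.

A trial thus fails with probability at most $4\cdot8^{-h}\le2^{-h}$. All trials fail with probability at most $\beta$.

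*Samples.* Since $8q\le1/2$, we have $h\le\log_2(2n)$. The trials use at most $2b(h+\log_2(1/\beta))$ samples, which is $O(a^{-2}\log(n/\beta))$ by (10).

*Running time.* The number $N_i$ is an elementary symmetric polynomial in the per-batch counts of samples containing $i$, so dynamic programming computes it. For step 3, list for each $i$ the $N_i$ tuples it lies in, and sort these at most $nN_*$ pairs by tuple. Each trial adds at most $N_*$ sets to each list.

It remains to bound $N_*$. By (10) and $K\ge1000$,

$$160\nu/\mu\le2560\cdot2^{6\ell/5}\le(8q)^{-3/2}.$$

Also by (10), $160\nu/\mu\le2^{16}\nu/a^2$ and $(8q)^{-1}\ge K^2/2^{11}$. Hence $160\nu/\mu\le(8q)^{-\rho}$. Minimality of $h$ gives $(8q)^{-(h-1)}\le n$, so $N_*\le2^{16}(\nu/a^2)\,n^\rho$. ∎

**Corollary 4.5.** *With $O(\alpha^{-2}\log(nr/\delta))$ uses of $U$, we can compute a list $\mathcal C$ of nonidentity Paulis of weight at most $k$ which, with probability $1-\delta$, contains every $A$ with $|\Delta_A|\ge\eta/6$. The list size and running time are $n^{1+2\rho}\,\mathrm{poly}(k,r,\log(n/\delta))$.*

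*Proof.* By Lemma 4.2 and (9), Proposition 4.3 applies to each of $p_X,p_Y,p_Z$. Run it with $\beta=\delta/(72nr)$ to get lists $\mathcal L_i^S$.

For distinct letters $S,S'$, the sets $u_S(A)$ and $u_{S'}(A)$ determine $A$. For each $i$, each such pair of letters, and each element of $\mathcal L_i^S\times\mathcal L_i^{S'}$, put the corresponding Pauli in $\mathcal C$ if its weight is at most $k$.

By (4), at most $36nr$ Paulis $A$ have $|\Delta_A|\ge\eta/6$. For each of them fix $i\in\operatorname{supp}A$. This qubit lies in $u_S(A)$ for two letters $S$, so $A$ is missed with probability at most $2\beta$. A union bound gives correctness. The resource bounds follow from $1/a=O(B)=O(\sqrt k\,r)$. ∎

## 5 Algorithm

**Theorem 5.1.** *Let $H$ be a traceless $k$-local Hamiltonian satisfying (1). Let $0<\varepsilon<g$ and $0<\delta\le1/2$, and put $J=\lceil\log_2(g/\varepsilon)\rceil$. Algorithm 2 with $c=10^{-5}$ has the following properties, with absolute constants.*

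1. (Accuracy) *With probability $1-\delta$, its output satisfies $|\widehat\lambda_P-\lambda_P|\le\min(\varepsilon,|\lambda_P|)$ for every $P$.*
2. (Evolution time) *Its total evolution time is $O\big(\frac B\varepsilon\log\frac{nr}\delta\big)$.*
3. (Time resolution) *It accesses $H$ only through $e^{-iH\tau}$, with $\tau=c/(kg)$.*
4. (Experiment count) *It runs $O\big(B^2J\log\frac{nrJ}\delta\big)$ experiments.*
5. (Classical overhead) *It takes time $n^4\,\mathrm{poly}(k,r,J,\log(n/\delta))$.*

*At the cost of changing the constants, $n^4$ can be replaced by $n^2$ when $k=O(1)$, and by $n^{1+\gamma}$ for any fixed $\gamma>0$ when $r=O(1)$.*

For constant $k$ we may take $r\le\mathrm{poly}(n)$, so the logarithm in item 2 is $O(\log(n/\delta))$, as in [BLMT24].

### 5.1 Proof of the main theorem

> **Algorithm 2** (Structure learning). Set $H_0=0$. For $j=0,\dots,J-1$:
>
> 1. Set $\eta=2^{-j}g$ and $\delta_j=\delta/(4(J-j)^2)$. Define $t$ and $U$ as in Section 3.
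> 2. Compute $\mathcal C$ by Corollary 4.5, with failure probability $\delta_j$.
> 3. With fresh experiments, compute estimates $\widetilde\Delta_A$ for $A\in\mathcal C$ by Lemma 4.1, with failure probability $\delta_j$.
> 4. Add $\sum_{A\in\mathcal C}\widetilde\Delta_AA$ to $H_0$. Then delete every term of $H_0$ whose coefficient has magnitude at most $\eta/3$.
>
> Output $H_0$.

The estimate $H_0=0$ is $g$-good, and $\varepsilon<\eta\le g$ in every round. Suppose $H_0$ is $\eta$-good at the start of a round and both subroutines succeed. Before the deletions, every coefficient of the updated $H_0$ is within $\eta/6$ of the truth. There are two cases.

- If the coefficient of $P$ ends at zero, its error is $|\lambda_P|\le\eta/3+\eta/6=\eta/2$.
- If it is kept, then $|\lambda_P|>\eta/6$, and its error is at most $\eta/6$.

So the new estimate is $(\eta/2)$-good. After $J$ rounds it is $\varepsilon$-good. The total failure probability is at most $2\sum_j\delta_j<\delta$. This proves item 1, and item 3 holds by construction.

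Since $\rho\le3/2$ and $k\le n$, we have $\log|\mathcal C|=O(\log(nr/\delta_j))$. Round $j$ therefore uses $O(\alpha^{-2}\log(nr/\delta_j))$ experiments. With (5), this gives item 4.

Each experiment has evolution time $t=\alpha/\eta$, and $\eta>2^{J-1-j}\varepsilon$. The total evolution time is thus

$$O\Big(\sum_{j<J}\frac{B}{2^{J-j}\varepsilon}\log\frac{nr(J-j)}{\delta}\Big)=O\Big(\frac B\varepsilon\log\frac{nr}\delta\Big).$$

Each round takes classical time $n^{1+2\rho}\,\mathrm{poly}(k,r,J,\log(n/\delta))$, which gives item 5.

Finally, (9) shows that $\rho\le\log(2^{24}r)/\log(2^{-21}c^{-2})$. For $r=O(1)$, a small enough constant $c$ makes $2\rho\le\gamma$. The case $k=O(1)$ is treated next. ∎

### 5.2 Quadratic classical time for constant locality

We use the hypercontractive inequality of Montanaro and Osborne [MO10]: every Hermitian $k'$-local operator $A$ satisfies $\|A\|_4\le3^{k'/2}\|A\|_2$.

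**Lemma 5.2.** *Let $c=10^{-5}\,3^{-k}$. For each letter $S$ and qubit $i$, at most $4096\,kr$ qubits $j$ satisfy $\Pr_{y\sim p_S}[i,j\in y]\ge a^2/4$.*

*Proof.* Take $S=Z$ and write $D_j=D_{Z_j}$. The probability in question is $\|D_jD_iU\|_2^2$. By Lemma 3.3 and hypercontractivity,

$$\|D_jG(s)\|_4\le\sum_{\ell\ge0}3^{(\ell+1)k/2}(\ell+1)(4c)^\ell\,\eta\sqrt{r_\eta}\le2\cdot3^{k/2}\eta\sqrt{r_\eta}=:\sigma.$$

By (2), it follows that $\|D_jU(s_2,s_1)\|_4\le\sigma|s_2-s_1|$.

Apply $D_j$ to formula (2) for $D_iU$, using the product rule $D_j(VW)=(D_jV)W+V^{Z_j}(D_jW)$. Hölder's inequality gives

$$\|D_jD_iU\|_2\le\int_0^t\|D_jD_iG(s)\|_2\,ds+\sigma^2t^2.$$

By (5), $\sigma^2t^2\le4\cdot3^kc\,\alpha\le\alpha/32$. So if the left side is at least $a/2=\alpha/16$, then the time average of $\|D_jD_iG(s)\|_2^2$ is at least $(\eta/32)^2$. On the other hand, for every $s$,

$$\Big(\sum_j\|D_jD_iG(s)\|_2^2\Big)^{1/2}\le\sum_{\ell\ge0}\sqrt{(\ell+1)k}\,\|G_\ell(s)\|_{(2)}\le2\eta\sqrt{kr}.$$

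Comparing the two bounds proves the lemma. ∎

For constant $k$, use this value of $c$ and modify Corollary 4.5 as follows. In each basis, first draw $O(a^{-2}\log(n/\delta))$ samples. Let $T_i$ be the set of $j$ that occur together with $i$ in at least an $a^2/2$ fraction of them. This takes time $O(n^2)$ per sample.

If $\operatorname{aff}_p(u)\ge a$, then $\Pr[u\subseteq y]\ge a^2$ by Cauchy–Schwarz. So by Chernoff bounds and Lemma 5.2, the following holds for all $i$ and all three bases with probability $1-\delta/2$: the set $T_i$ contains every such $u\ni i$, and $|T_i|\le4096\,kr$.

For each $i$ with $|T_i|\le4096\,kr$, compute $\mathcal L_i$ by Proposition 4.3 on the ground set $T_i$, with $\beta$ halved. Use one fresh set of samples for all $i$, replacing each $y$ by $y\cap T_i$. By Cauchy–Schwarz, this restriction does not decrease the affinity of any $u\subseteq T_i$. Each list now has size, and takes time, $\mathrm{poly}(r,\log(n/\delta))$. This completes the proof of Theorem 5.1.

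### 5.3 Application to power-law interactions

A Hamiltonian on a $D$-dimensional lattice has *power-law decay with exponent $\zeta$* if $\sum_{P\ni i,j}|\lambda_P|\le\max(1,\operatorname{dist}(i,j))^{-\zeta}$ for all $i,j$.

**Corollary 5.3.** *Fix $k$, $D$, and $\zeta>D$, and let $\kappa=Dk/(Dk+\zeta-D)$. Such a $k$-local Hamiltonian can be learned to error $\varepsilon$, with probability $1-\delta$, in total evolution time $O(\varepsilon^{-1-\kappa}\log(n/\delta))$ and at time resolution $\Theta(1)$.*

*Proof.* Taking $i=j$ shows that $g=1$ is valid. It is proved in [BLMT24, Section 5.3] that $r=O(\varepsilon^{-\kappa})$ is valid. Apply Theorem 5.1. ∎

The same evolution time is obtained in [BLMT24] at resolution $\Theta(\varepsilon^\kappa)$.

## 6 Lower bound

We model an algorithm as a finite decision tree acting on the system and an arbitrary ancilla, starting from a pure state. Each internal node does one of two things. It applies a measurement, with one Kraus operator per child, or it applies $e^{-it\,C\otimes H}$ at cost $|t|$. Here $t$ is any real number and $C$ is a projector on the ancilla. The total evolution time is the largest cost of a path. This model covers adaptive, controlled, and reversed evolutions.

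**Theorem 6.1.** *Let $k\ge2$, $2\le d\le2^{k/2}$, and $n\ge k^2+kd$. There are Paulis $E_1,\dots,E_m$ of weight at most $k$, with at most $d$ on each qubit, for which the following holds. Any algorithm that learns every*

$$H_x=2\varepsilon\sum_jx_jE_j,\qquad x\in\{\pm1\}^m,$$

*to error $\varepsilon$ with probability $2/3$ has total evolution time $T\ge\sqrt{kd}/(3000\,\varepsilon)$.*

*Proof.* **The terms.** Let $h=\lfloor\log_2d\rfloor-1$. Take $\lfloor k/2\rfloor+1$ groups of $2^h$ terms each, so that $m\ge\max(2,kd/8)$.

For each pair of groups, introduce one qubit. All terms of one group act on it as $X$, and all terms of the other act on it as $Z$.

For each group, also introduce a complete binary tree of depth $h$, with a qubit at each internal node, as in tree-based fermion encodings [JKMN20]. Identify the group's terms with the leaves. A term acts on each ancestor of its leaf, as $X$ or $Z$ according to whether its path goes left or right there.

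Each term has weight $\lfloor k/2\rfloor+h\le k$. Each qubit lies in at most $2^{h+1}\le d$ terms, and at most $k^2+kd$ qubits are used. Terms of different groups overlap on exactly one qubit, where they anticommute. Terms of the same group anticommute on exactly one qubit, the node where their paths split. So the $E_j$ anticommute pairwise, and every $H_x$ has operator norm $\Lambda=2\varepsilon\sqrt m$.

**Dimension counting.** We follow the approach of [ST26]. Suppose that $\Lambda T\le m/512$. For $z\in\mathbb C$, let $\psi_x(z)$ be the direct sum, over leaves, of the unnormalized final states when $H$ is replaced by $zH_x$. This is an entire function of $z$.

A measurement preserves the total squared norm, and a query has operator norm at most $e^{|z|\Lambda|t|}$. By induction on the tree, $\|\psi_x(z)\|\le e^{|z|\Lambda T}$.

The coefficient of $z^j$ in $\psi_x(z)$ is a vector-valued polynomial of degree at most $j$ in $x$. By Cauchy's estimate on $|z|=32$, its norm is at most $e^{m/16}32^{-j}$. Let $j_0=\lfloor m/16\rfloor$. The coefficients with $j>j_0$ have total norm at most $2(e/32)^{j_0+1}<1/4$.

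Hence every $\psi_x(1)$ is within $1/4$ of a single subspace $V$, spanned by one vector for each multilinear monomial of degree at most $j_0$. Its dimension satisfies

$$\dim V\le\sum_{j\le j_0}\binom mj\le2^m/4.$$

The last inequality is immediate for $2\le m<16$, and follows from Hoeffding's inequality for $m\ge16$.

Let $\Pi_V$ project onto $V$, and let $\Pi_x$ project onto the leaves whose output has sign pattern $x$. The $\Pi_x$ are mutually orthogonal, so for uniform $x$,

$$\mathbb E_x\|\Pi_x\Pi_V\psi_x(1)\|^2\le\mathbb E_x\operatorname{tr}(\Pi_x\Pi_V)\le1/4.$$

An $\varepsilon$-accurate output has the correct signs. By the triangle inequality, the average success probability is therefore at most

$$\mathbb E_x\|\Pi_x\psi_x(1)\|^2\le(1/2+1/4)^2<2/3.$$

This is a contradiction, so $T>m/(512\Lambda)=\sqrt m/(1024\,\varepsilon)\ge\sqrt{kd}/(3000\,\varepsilon)$. ∎

For $2\le d\le k$ and $n\ge2k^2$, apply this theorem with degree $\min(d,\lfloor2^{k/2}\rfloor)=\Theta(d)$, and apply Theorem 5.1 with $r=d$. The optimal evolution time for $k$-local Hamiltonians of degree $d$ then lies between $\Omega(\sqrt{kd}/\varepsilon)$ and $O(\sqrt{kd}\,\log(n)/\varepsilon)$.
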